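# High-Dimensional Decentralized Optimization over Nearly Identical Constraint Sets: $\Theta(\varepsilon^{-3/2})$ Linear Oracle Calls and a Trade-off with Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

When all workers share one constraint set, projection-free decentralized methods reach accuracy $\varepsilon$ with $O(1/\varepsilon)$ linear optimization (LO) calls. When each worker has its own set, the sliding method of Nguyen, Li and Zhao uses $O(1/\varepsilon^2)$ calls. We determine what happens in between. Consider smooth convex objectives on a fixed network, in unrestricted dimension. Suppose that the local sets are within Hausdorff distance $\zeta>0$ of each other, and that each worker's output must lie exactly in its own set. With exact first-order information, the optimal number of LO calls per worker is
$$\Theta\big(\min\{\varepsilon^{-2},\ \varepsilon^{-3/2}+\zeta\varepsilon^{-3}\}\big).$$
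Thus an arbitrarily small mismatch raises the exponent from $1$ to $3/2$, and a mismatch of order $\varepsilon$ raises it to $2$. Moreover, a budget of $R$ communication rounds forces $\Omega(1/((R+1)\varepsilon^2))$ calls. The lower bounds hold for all randomized algorithms, even for objectives with condition number one. For $\zeta\le c\varepsilon$, a new relay method attains the optimal LO complexity with stochastic gradients, using messages that contain many vectors. For strongly convex objectives, it also attains the optimal trade-off for every $R\ge C\log(1/\varepsilon)$.

## 1 Introduction

A decentralized learning algorithm pays for data access, for communication, and for keeping its iterates feasible. In high dimension, the last cost is often measured in calls to a linear optimization (LO) oracle. In this work, we ask how many such calls are needed to solve
$$f^*=\min_{x\in\mathcal X_1\times\dots\times\mathcal X_m}\ f(x):=\sum_{i=1}^m f_i(x^{(i)})\quad\text{s.t.}\quad \mathcal Ax=0. \tag{1}$$
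Here $m\ge2$ workers form a connected graph $G$ with Laplacian $\mathcal L$, and $\mathcal A=\mathcal L\otimes I_d$. Worker $i$ holds a smooth convex function $f_i$ and a compact convex set $\mathcal X_i\subset\mathbb R^d$. It accesses the set through an oracle $\mathrm{LO}_i(y)\in\arg\min_{u\in\mathcal X_i}\langle y,u\rangle$.

Nguyen, Li and Zhao [1] solve (1) by inexact primal-dual sliding (I-PDS), which needs few gradient samples but $O(\varepsilon^{-2})$ LO calls. They compare it with decentralized Frank–Wolfe (DeFW) [2], which needs $O(\varepsilon^{-1})$ calls, and they suspect that their own bound is hard to improve.

The two methods rest on different models. DeFW has one common set, so an average of the neighbors' iterates is automatically feasible. In I-PDS, each worker must establish feasibility through its own oracle.

To connect the models, consider the network of bank branches that motivates [1]. The branches may follow the same rules but calibrate them separately, so that their feasible sets differ slightly. One might expect the LO complexity to approach $O(\varepsilon^{-1})$ as the difference vanishes. We show that in high dimension it stops at $\varepsilon^{-3/2}$.

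### 1.1 Related works

I-PDS combines primal-dual sliding [3] with conditional gradient sliding (CGS) [4]. The LO bound $O(\varepsilon^{-2})$ also appears for decentralized CGS [5], for affinely constrained conditional gradient methods [6, 7], and for finding nearby points of two sets [8]. These guarantees do not improve when the sets are close. Similarity between workers has been studied extensively for objectives [9, 10]. We know of no earlier published LO bounds in terms of the similarity of the constraint sets.

Sparsity arguments give the classical centralized lower bounds: $\Omega(\varepsilon^{-1})$ LO calls for smooth objectives and $\Omega(\varepsilon^{-2})$ for nonsmooth ones [11, 12]. Recent work treats strongly convex sets, smooth sets and unrestricted randomized algorithms [13, 14, 15]. All of these results concern a single oracle.

The construction closest to ours is due to Weibel, Gaillard, Koolen and Taylor [16], in online learning. Their atoms lie along a walk with orthogonal steps, and shrinkage together with a small ball makes the oracle reveal them in order. We use a tree of such walks, divided among the workers. Splitting a chain into odd and even links comes from [9], and hiding it in random directions follows [17].

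The residual feedback in our algorithm is familiar from approximate Carathéodory algorithms [18]. The new ingredient is to pass a list of atoms among the oracles while rewarding their squared norms.

### 1.2 Our Contributions

Let $\zeta$ bound the Hausdorff distances between the local sets. Throughout, the graph is fixed, the dimension is unrestricted, and local feasibility is exact.

First, we prove that for every $\zeta>0$, any randomized algorithm with $R$ communication rounds needs
$$\Omega\Big(\varepsilon^{-3/2}+\min\{\zeta\varepsilon^{-3},\varepsilon^{-2}\}+\frac1{(R+1)\varepsilon^2}\Big) \tag{2}$$
LO calls per worker. Queries and messages are unrestricted, and all workers have the same known quadratic objective. In particular, the exponent $2$ of I-PDS cannot be improved even for sets that agree up to the target accuracy.

Second, we give a relay method for $\zeta\le c\varepsilon$ that uses $O(\varepsilon^{-3/2}+\zeta\varepsilon^{-3})$ calls and has the sampling complexity of I-PDS. For strongly convex objectives it matches all three terms of (2) when $R\ge C\log(1/\varepsilon)$. Unlike I-PDS, it sends many vectors per message.

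Third, we show that (2) also holds for *identical* sets if the oracles have error $\zeta$ and each worker outputs a convex combination of its own oracle answers. I-PDS has this form when it is started from an oracle answer.

| Method | Sets | LO calls | Rounds (convex) | Rounds ($\mu$-SC) | Vectors per message |
|---|---|---|---|---|---|
| CGS [4] run at one worker | $\zeta=0$ | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1/2})$ | $O(\log\varepsilon^{-1})$ | $1$ |
| I-PDS [1] | any $\zeta$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-1})$ | $O(\varepsilon^{-1/2})$ | $1$ |
| Relay with $n\lesssim\varepsilon^{-1/2}$ laps | $\zeta\lesssim\varepsilon/n$ | $O(n^{-1}\varepsilon^{-2})$ | $O(\varepsilon^{-1/2})$ | $O(n+\log\varepsilon^{-1})$ | $O((n\varepsilon)^{-2})$ |
| Lower bound | any $\zeta>0$ | (2) | $R$ | $R$ | unlimited |

*Table 1: Complexities on a fixed graph. The constants of I-PDS also depend on a Lagrange multiplier, whose existence we do not assume.*

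### 1.3 Organization of the paper

Section 2 describes the relay method. Section 3 states the results and outlines the lower bound, and Section 4 discusses their scope. Complete proofs are in the appendices.

## 2 Algorithms

Write $F=\frac1m\sum_if_i$. Worker 1 can minimize $F$ over its own set by CGS, collecting gradient samples from the others. The resulting point $\bar x$ is within $\zeta$ of every set. The difficulty is for the other workers to find feasible points near it. A Frank–Wolfe projection to distance $\varepsilon$ takes $O(\varepsilon^{-2})$ calls.

The relay method lets the common target move instead. A list of $K$ points travels through the network. Each worker replaces every entry by an answer of its own oracle, and records in $r_i$ the total displacement that it has caused.

> **Algorithm 1: The relay method**, with parameters $\eta,n,K$.
>
> 1. Worker 1 runs stochastic CGS to find $\bar x\in\mathcal X_1$ with $\mathbb E F(\bar x)\le\min_{\mathcal X_1}F+\eta$.
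> 2. The workers compute and share a mini-batch estimate $g$ with $\mathbb E\|g-\nabla F(\bar x)\|^2\le\eta$.
> 3. Set $v_1=\dots=v_K=\bar x$ and $r_1=\dots=r_m=0$.
> 4. For each lap $k=1,\dots,n$, and for $i=1,\dots,m$ in turn, send the list to worker $i$. For $t=1,\dots,K$, this worker performs
> $$u\leftarrow\mathrm{LO}_i\big(g+\eta(r_i-v_t)\big),\qquad r_i\leftarrow r_i+u-v_t,\qquad v_t\leftarrow u. \tag{3}$$
> It then records $x_k^{(i)}=\frac1K\sum_tv_t$.
> 5. Worker $i$ outputs $x^{(i)}=\frac1n\sum_kx_k^{(i)}\in\mathcal X_i$.

Only steps 1 and 2 access data. The query in (3) comes from the potential
$$\Phi=\sum_{t=1}^K\Big(\langle g,v_t\rangle-\frac\eta2\|v_t\|^2\Big)+\frac\eta2\sum_{i=1}^m\|r_i\|^2. \tag{4}$$
An update moves $v_t$ and $r_i$ by the same vector, so its second-order effects on $\Phi$ cancel. Growth of the residuals is therefore charged to growth of the norms $\|v_t\|$, which are bounded. When $\zeta$ is small, the residuals stay of order $\sqrt K$, and the outputs disagree by about $1/(n\sqrt K)$. The choice $K\approx\varepsilon^{-1}$, $n\approx\varepsilon^{-1/2}$ gives $\varepsilon^{-3/2}$ calls.

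## 3 Main results

All norms are Euclidean, and $B$ is the unit ball of $\mathbb R^d$. We write $\lambda$ for the smallest positive eigenvalue of $\mathcal L$, and take $0<\varepsilon\le1/32$. Unspecified constants depend only on $G$ and, in the strongly convex setting, on $\mu$.

**Definition 1.** As in [1], $x$ is an *$\varepsilon$-solution* if $x^{(i)}\in\mathcal X_i$ for all $i$, $f(x)-f^*\le\varepsilon$, and $\|\mathcal Ax\|\le\varepsilon$.

**Definition 2.** An *$(N,R)$-algorithm* has at most $R+1$ computation phases, separated by communication rounds; $R=\infty$ is allowed. In a phase, each worker performs arbitrary measurable computations and queries its own oracles. In a round, it sends arbitrary messages to its neighbors. Each worker makes at most $N$ LO calls in total. The workers share a random seed and know $G$ and the parameters below. They learn about the sets only through LO answers.

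**Assumption 1** (Objectives). Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-smooth, with $\|\nabla f_i(0)\|\le1$. In the strongly convex setting, each $f_i$ is also $\mu$-strongly convex for a fixed $\mu\in(0,1]$.

**Assumption 2** (Similar sets). The sets $\mathcal X_i\subseteq B$ are compact and convex, and have a common point. For all $i,j$ and $u\in\mathcal X_j$, we have $\operatorname{dist}(u,\mathcal X_i)\le\zeta$. Here $\zeta\in[0,2]$, and $\zeta=2$ imposes no similarity.

**Assumption 3** (Stochastic gradients). Worker $i$ can draw independent unbiased samples of $\nabla f_i$ at any point, with variance at most $\sigma^2$.

An algorithm *solves* a class if it returns an $\varepsilon$-solution with probability at least $2/3$ on every instance of the class, in every dimension.

**Theorem 1** (Lower bound). *Let $\zeta>0$ and $N\ge1$, and suppose that*
$$N\big(2+\min\{R,\ 64N\varepsilon,\ 8\varepsilon/\zeta\}\big)\le\frac{\lambda^2}{400\,m\,\varepsilon^2}. \tag{5}$$
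*Then, in a dimension polynomial in $m$, $1/\varepsilon$ and $1/\zeta$, there is a distribution of instances satisfying Assumptions 1 and 2 on which every $(N,R)$-algorithm returns an $\varepsilon$-solution with probability at most $1/10$. In these instances, every $f_i(u)$ equals $\frac12\|u\|^2+\langle e_0,u\rangle$ for a known unit vector $e_0$.*

**Theorem 2** (Upper bound). *Suppose that Assumptions 1–3 hold. Let $\eta=\varepsilon/(200m^2)$, let $n\ge1$ be an integer with $n\le\eta^{-1/2}$ and $mn\zeta\le\eta$, and let $K=\lceil8m/(n\eta)^2\rceil$. Then Algorithm 1 returns an $\varepsilon$-solution with probability at least $2/3$. It uses $O(1/(n\varepsilon^2))$ LO calls per worker and messages of at most $K$ vectors.*

- *In the convex setting, it uses $O(\varepsilon^{-1/2})$ rounds and $O(\varepsilon^{-1/2}+\sigma^2\varepsilon^{-2})$ samples.*
- *In the strongly convex setting, it uses $O(n+\log\varepsilon^{-1})$ rounds and $O(\log\varepsilon^{-1}+\sigma^2\varepsilon^{-1})$ samples.*

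**Corollary 3** (Optimal complexity). *Consider the class given by Assumptions 1 and 2, with $\zeta>0$.*

*(a) Suppose that exact values and gradients of the $f_i$ are available. In both the convex and the strongly convex setting, the least $N$ for which an $(N,\infty)$-algorithm solves the class is*
$$\Theta\big(\min\{\varepsilon^{-2},\ \varepsilon^{-3/2}+\zeta\varepsilon^{-3}\}\big).$$

*(b) Suppose that Assumption 3 holds and $\zeta\le\varepsilon/(200m^3)$. In the strongly convex setting, there is a constant $C$ such that for every $R\ge C\log\varepsilon^{-1}$, the least $N$ for which an $(N,R)$-algorithm solves the class is*
$$\Theta\Big(\varepsilon^{-3/2}+\zeta\varepsilon^{-3}+\frac1{R\varepsilon^2}\Big).$$

*Proof sketch of Theorem 1.* We give the construction and the intermediate statements here, and prove them in Appendix B.

**Step 1: a tree with alternating owners.** Fix an integer $n\ge2$ and set
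$$Q=mN,\qquad M=Q+1,\qquad s=\frac1{2\sqrt n},\qquad\theta=\min\Big\{\frac\zeta3,\frac1{8n}\Big\}.$$
We also need three small tolerances and a decreasing sequence of radii:
$$\nu=\frac{\theta s}{200M^2},\qquad\tau=\frac{\nu}{2n+2},\qquad\gamma=\frac\tau{2n},\qquad\rho_k=(n+1-k)\tau.$$

Let $\mathcal T$ be the complete $M$-ary tree of depth $n$, with root $o$. Write $|v|$ for the depth of $v$, and $u\preceq v$ if $u$ is $v$ or an ancestor of $v$. Draw vectors $w$ and $e_u$, $u\ne o$, independently and uniformly from the unit sphere of $e_0^\perp$. Put
$$p(v)=\sum_{o\ne u\preceq v}s_ue_u,\qquad s_u=\begin{cases}1/2,&|u|=1,\\ s,&|u|\ge2.\end{cases}$$
Each node has a *cell* $C(v)$, and each non-leaf also has a *shadow* $S(v)$:
$$C(v)=p(v)+[\,|v|\theta,\ n\theta\,]e_0+\rho_{|v|}B,\qquad S(v)=p(v)+\theta w+[\,(|v|+1)\theta,\ n\theta\,]e_0.$$

Worker $i$ *owns* $v$ if $v$ is a leaf or $|v|\equiv i\pmod2$. The set $\mathcal X_i$ is the convex hull of all shadows and of the cells that worker $i$ owns. We call these its *pieces*. The shadows make the sets close and contain a good common point, but the oracles will never return them.

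Given $y\ne0$, the oracle selects a piece on which $\langle y,\cdot\rangle$ has the smallest minimum, breaking ties in a fixed order. It returns the minimizer in that piece, using the lower end of the interval if $\langle y,e_0\rangle=0$. The query $0$ is treated as $e_0$.

The *history* of a call lists, for each worker, the names of the pieces selected in earlier phases. It also lists those selected for the caller earlier in the current phase. The history of an output lists all selected pieces. A history *exposes* the root and every $u\preceq v$ such that a piece of $v$ is listed. It exposes the corresponding vectors $e_u$, and it exposes $w$ if a shadow is listed.

**Lemma 4.** *For some $d=O(\gamma^{-2}Qn\log M)$, with an absolute constant, and for every $(N,R)$-algorithm, each of the following events has probability at least $19/20$.*

- *(E1) Any two distinct random vectors have inner product at most $\gamma$ in absolute value.*
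- *(E2) Every query or output $y$ satisfies $|\langle y,e\rangle|\le\gamma\|y\|$ for every random vector $e$ that its history does not expose.*

*On (E1), Assumption 2 holds and $f^*\le\frac{17}{16}m\theta$.*

**Step 2: leaves are expensive.** The decreasing radii make each oracle prefer shallow nodes, so the workers must take turns to descend.

**Lemma 5.** *On (E2), no shadow is selected. At most $Q$ non-root nodes are exposed during the run, and all have depth at most $R+1$.*

**Step 3: agreement requires leaves.** Workers of opposite parity own disjoint sets of non-leaves. Averaging over $Q$ such nodes leaves a disagreement of order $s/\sqrt Q$. To agree more closely, the workers must use leaves, and this has a cost in the objective.

**Proposition 6.** *Suppose that (E1) and (E2) hold, that $x^{(i)}\in\mathcal X_i$ for all $i$, and that $\|x^{(i)}-x^{(j)}\|\le s/(5\sqrt{2Q})$ for all $i,j$. Then*
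$$n\le R+1\qquad\text{and}\qquad f(x)-f^*\ge\frac n{64N}+\min\Big\{\frac{n\zeta}8,\frac3{64}\Big\}.$$

Theorem 1 follows by taking $n$ just large enough to contradict these conclusions. $\square$

**Remark.** In the hard instances, $f\ge-m\rho_0$ on the whole product set. Removing the constraint $\mathcal Ax=0$ therefore lowers the optimal value by at most $m\zeta$. The lower bound holds even though the zero multiplier is within $m\zeta$ of dual optimality.

## 4 Discussion

On a fixed network and in high dimension, the LO complexity of (1) has three regimes:

- $\Theta(\varepsilon^{-3/2})$ for $0<\zeta\le\varepsilon^{3/2}$;
- $\Theta(\zeta\varepsilon^{-3})$ for $\varepsilon^{3/2}\le\zeta\le\varepsilon$;
- $\Theta(\varepsilon^{-2})$ for $\zeta\ge\varepsilon$.

In the first regime, for small $\varepsilon$, a strongly convex problem can be solved in $O(\log\varepsilon^{-1})$ rounds. However, every algorithm with the optimal LO complexity needs $\Omega(\varepsilon^{-1/2})$ rounds. The two costs cannot be optimized simultaneously.

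Exact local feasibility matters here. If a violation of size $\zeta$ is acceptable, every worker can output $\bar x$. A sufficiently large known ball inside all the sets also removes the difficulty, as shown in Appendix A.

We have not optimized the dependence on the graph. Also, the relay transmits as many vectors as it makes LO calls, up to a constant, so its round bounds do not carry over to one-vector messages. We leave open whether $O(\varepsilon^{-3/2})$ calls can be achieved while transmitting only the $O(\varepsilon^{-1})$ vectors of I-PDS.

## Appendix A: Discussions on common sets and interior balls

Call an oracle for $X$ *$\zeta$-accurate* if it returns $u\in X$ with $\langle y,u\rangle\le\min_X\langle y,\cdot\rangle+\zeta\|y\|$.

**Corollary 7.** *Theorem 1 also holds when all workers have the same set and their own $\zeta$-accurate oracles, provided that each worker outputs a convex combination of its own oracle answers.*

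*Proof.* Take the instances of Theorem 1 and let $X=\operatorname{conv}\bigcup_i\mathcal X_i$. Every point of $X$ is within $\zeta$ of $\mathcal X_i$, so $\mathrm{LO}_i$ is $\zeta$-accurate for $X$. The output of worker $i$ lies in $\mathcal X_i$, and the optimal value over $X$ is at most $f^*$. An $\varepsilon$-solution returned for the common set is therefore an $\varepsilon$-solution of the original instance. $\square$

DeFW is not subject to this corollary, because it mixes the answers of different workers.

Next, suppose that a known ball $b+rB$ with $r>\zeta>0$ lies in every $\mathcal X_i$, and put $t=\zeta/r$. For $\bar x\in\mathcal X_1$, choose $u\in\mathcal X_i$ within $\zeta$ of $\bar x$. Then
$$(1-t)\bar x+tb=(1-t)u+t\Big(b+\frac{1-t}t(\bar x-u)\Big)\in\mathcal X_i.$$
This shrinkage increases $F$ by at most $4t$. Hence $O(\varepsilon^{-1})$ calls suffice when $\zeta\le cr\varepsilon$.

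## Appendix B: Proof of key results

### B.1 Bounds for the hard instance

We use the following consequences of the parameter choices:
$$\theta+\sum_{o\ne u\preceq v}s_u\le\sqrt n,\qquad\gamma\sqrt n<\tau,\qquad\gamma\sqrt n+\rho_0\le\nu,\qquad\rho_0\le\frac\theta{16},\qquad\gamma\max\{n,Q\}\le\frac1{16}. \tag{6}$$

#### B.1.1 Proof of Lemma 4

For a fixed $y$ and a uniform unit vector $e\in e_0^\perp$, the spherical cap bound gives
$$\Pr\big(|\langle y,e\rangle|>\gamma\|y\|\big)\le q:=2\exp\big(-(d-1)\gamma^2/2\big).$$
There are $|\mathcal T|\le2M^n$ random vectors, so (E1) fails with probability at most $|\mathcal T|^2q$.

For (E2), fix the seed. Once the name of the selected piece is given, an oracle answer depends only on the query and on the vectors that this piece exposes. The objectives are not random.

Given a worker $i$ and a candidate history $H$, we can therefore replay the algorithm using only the vectors exposed by $H$. In each phase, run worker $i$ first and then the others, answering each call from the next piece in the caller's list. Let $y_{i,H}$ be the first query of worker $i$ beyond its list. Let $x_{i,H}$ be its output if the replay finishes. Set either vector to $0$ if the replay does not produce it.

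In the actual run, a query or output of worker $i$ with history $H$ equals $y_{i,H}$ or $x_{i,H}$, respectively. For fixed $(i,H)$, these two vectors are independent of every random vector not exposed by $H$. There are at most $(2|\mathcal T|+1)^Q$ candidate histories. Hence (E2) fails with probability at most
$$2m(2|\mathcal T|+1)^Q\,|\mathcal T|\,q.$$
Both failure probabilities are at most $1/20$ for the stated $d$.

Now assume (E1). Then $\|p(v)\|^2\le\frac14+\frac14+\gamma n\le\frac9{16}$. Since $n\theta\le1/8$ and $\rho_0\le\theta\le1/16$, all pieces lie in $B$.

A piece of $\mathcal X_j$ that is not a piece of $\mathcal X_i$ is the cell of a non-leaf $v$. Each of its points is within $2\theta+\rho_0\le\zeta$ of $S(v)\subseteq\mathcal X_i$. By convexity of the distance function, this bound extends to all of $\mathcal X_j$.

Finally, $\theta(w+e_0)\in S(o)$ belongs to every set. Thus $f^*\le m(\theta^2+\theta)\le\frac{17}{16}m\theta$. $\square$

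#### B.1.2 Proof of Lemma 5

We prove the following claim by induction along the run.

> If the history of a call by worker $i$ exposes the node set $\mathcal V$, then the call selects a cell $C(v)$. Either $v\in\mathcal V$, or the parent of $v$ lies in $\mathcal V$ and is not owned by $i$.

By the induction hypothesis, $w$ is not exposed, and every non-root node of $\mathcal V$ was itself selected by a call. In particular, $|\mathcal V\setminus\{o\}|\le Q<M$.

Normalize the query so that $\|y\|=1$. The function $h(k)=\min\{t\langle y,e_0\rangle:k\theta\le t\le n\theta\}$ is nondecreasing in $k$. The minima of $\langle y,\cdot\rangle$ on the pieces are
$$\operatorname{val}C(v)=\langle y,p(v)\rangle+h(|v|)-\rho_{|v|},\qquad\operatorname{val}S(v)=\langle y,p(v)\rangle+\theta\langle y,w\rangle+h(|v|+1).$$

Consider a shadow $S(v)$. If $i$ owns $v$, then (E2) gives
$$\operatorname{val}C(v)-\operatorname{val}S(v)\le\theta\gamma-\tau<0.$$
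Otherwise $i$ owns all $M$ children of $v$. At least one child $u$ is not exposed, and
$$\operatorname{val}C(u)-\operatorname{val}S(v)\le(s_u+\theta)\gamma-\tau<0.$$
In both cases $S(v)$ is not selected.

Now suppose that $C(v)$ is selected and $v\notin\mathcal V$. Let $u$ be the deepest ancestor of $v$ in $\mathcal V$. Put $u'=u$ if $i$ owns $u$, and otherwise let $u'$ be the child of $u$ on the path to $v$. In both cases $i$ owns $u'$. If $u'\ne v$, then $p(v)-p(u')$ involves only unexposed vectors, so
$$\operatorname{val}C(u')-\operatorname{val}C(v)\le\gamma\sqrt n-\tau<0.$$
This contradicts the selection of $C(v)$. Hence $u'=v$, which proves the claim and the bound of $Q$ nodes.

A node newly exposed by worker $i$ is owned by $i$, while its parent is not. The parent therefore cannot have been newly exposed by $i$ in the same phase, so it was exposed before that phase. The largest exposed depth thus grows by at most one per phase, and there are at most $R+1$ phases. $\square$

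#### B.1.3 Proof of Proposition 6

Let $\mathcal V$ be the final set of exposed nodes. By (E1) and (6), for every set $U$ of at most $Q$ non-root nodes,
$$\Big\|\sum_{u\in U}c_ue_u\Big\|^2\le2|U|\qquad\text{whenever all }|c_u|\le1. \tag{7}$$

*The outputs are concentrated on exposed cells.* Writing $x^{(i)}$ as a convex combination of points in the pieces gives
$$x^{(i)}=\sum_v\pi_i(v)p(v)+\beta_i\theta w+h_ie_0+\xi_i.$$
Here $\pi_i$ is a probability distribution on $\mathcal T$ and $\beta_i$ is the total weight of the shadows. Moreover, $\|\xi_i\|\le\rho_0$ and $h_i\ge\theta\sum_v\pi_i(v)|v|$. The nodes not owned by $i$ have total $\pi_i$-weight at most $\beta_i$.

Let $\phi_i(u)=\sum_{v\succeq u}\pi_i(v)$. By (E1) and (6), for $u\ne o$,
$$|\langle x^{(i)},e_u\rangle-s_u\phi_i(u)|\le\nu,\qquad|\langle x^{(i)},w\rangle-\theta\beta_i|\le\nu. \tag{8}$$
We have $\|x^{(i)}\|\le1$, and $w$ is not exposed by Lemma 5. So (E2) implies $\beta_i\le2\nu/\theta$, and $\phi_i(u)\le2\nu/s$ for $u\notin\mathcal V$. The complement of $\mathcal V$ is a union of at most $M|\mathcal V|\le M^2$ subtrees. Hence
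$$\beta_i\le0.01,\qquad\pi_i(\mathcal T\setminus\mathcal V)\le0.01. \tag{9}$$

*Most weight is on exposed leaves.* Fix $i$, and choose a worker $j$ of opposite parity. For $v\in\mathcal V$, let $\chi(v)=1$ if $v$ is a non-leaf owned by $i$, and let $\chi(v)=0$ otherwise. Every node outside $\mathcal V$ inherits the value of its parent.

Put $a_u=\chi(u)-\chi(\operatorname{parent}u)\in\{-1,0,1\}$. Telescoping along paths, and then using (8) and (7), gives
$$\begin{aligned}\sum_v(\pi_i(v)-\pi_j(v))\chi(v)&=\sum_{u\in\mathcal V\setminus\{o\}}a_u\big(\phi_i(u)-\phi_j(u)\big)\\&\le\Big\langle x^{(i)}-x^{(j)},\sum_{u\in\mathcal V\setminus\{o\}}\frac{a_u}{s_u}e_u\Big\rangle+\frac{2\nu Q}s\\&\le\frac{\sqrt{2Q}}s\|x^{(i)}-x^{(j)}\|+0.01\le0.21.\end{aligned}$$

Worker $j$ owns no exposed node with $\chi=1$, so (9) gives $\sum_v\pi_j(v)\chi(v)\le0.02$. The exposed non-leaves owned by $i$ therefore have $\pi_i$-weight at most $0.23$. Applying (9) again,
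$$\pi_i(\text{exposed leaves})\ge3/4. \tag{10}$$
In particular, some leaf is exposed, and Lemma 5 gives $n\le R+1$.

*The objective is large.* By (10), $\langle e_0,x^{(i)}\rangle\ge\frac34n\theta-\rho_0$.

Let $U$ be the set of depth-one ancestors of exposed leaves. Each member of $U$ starts a path of $n$ exposed nodes, and these paths are disjoint. Hence $|U|\le Q/n$. By (8) and (10),
$$\Big\langle x^{(i)},\sum_{u\in U}e_u\Big\rangle\ge\frac38-Q\nu\ge\frac14.$$
With (7), this gives $\|x^{(i)}\|^2\ge n/(32Q)$.

Sum over $i$, and use Lemma 4, (6) and $m,n\ge2$. We obtain
$$f(x)-f^*\ge\frac n{64N}+m\theta\Big(\frac{3n}4-\frac98\Big)\ge\frac n{64N}+\frac38n\theta.$$
Substituting the definition of $\theta$ completes the proof. $\square$

### B.2 Error bounds for the algorithms

By Assumption 1, each $f_i$ is $2$-Lipschitz on $B$, and so is $F$. We also use $\|\mathcal A\|\le m$.

**Lemma 8.** *Suppose that Assumptions 1 and 2 hold and that $W:=\eta K\ge8m$. Put $\omega=mn\zeta$ and $Z=Z_0+Z_1$, where*
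$$Z_0=\frac\eta2+\frac12\|g-\nabla F(\bar x)\|^2+\omega(\|g\|+\eta)+2W\omega^2,\qquad Z_1=F(\bar x)-\min_{\mathcal X_1}F+2\zeta.$$
*Then the outputs of Algorithm 1 satisfy*
$$F(x^{(1)})\le\min_{\mathcal X_1}F+2Z,\qquad\max_i\|x^{(i)}-x^{(1)}\|^2\le\frac{4mZ}{Wn^2}.$$

*Proof.* Initially and after each update (3), let
$$z=\frac1K\sum_tv_t,\qquad a=\frac1K\Big(\sum_i\|r_i\|^2\Big)^{1/2}.$$
Let $\bar a$ be the largest value of $a$ during the run. The updates preserve the identity $z-\bar x=\frac1K\sum_ir_i$. Hence $\|z-\bar x\|^2\le m\bar a^2\le W\bar a^2/8$.

Consider one update, with query $y=g+\eta(r_i-v_t)$ and displacement $b=u-v_t$. The potential (4) changes by exactly
$$\langle g,b\rangle-\eta\langle v_t,b\rangle-\frac\eta2\|b\|^2+\eta\langle r_i,b\rangle+\frac\eta2\|b\|^2=\langle y,u-v_t\rangle.$$
The old entry $v_t$ lies in one of the local sets, so it is within $\zeta$ of $\mathcal X_i$. Since $u$ minimizes $\langle y,\cdot\rangle$ over $\mathcal X_i$, the change is at most
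$$\zeta\|y\|\le\zeta(\|g\|+\eta+W\bar a).$$

Sum this bound over the at most $mnK$ updates made so far, divide by $K$, and use $\|v_t\|\le1$. This gives
$$\langle g,z-\bar x\rangle+\frac W2a^2\le\frac\eta2+\omega(\|g\|+\eta)+\omega W\bar a.$$
By smoothness and Young's inequality,
$$F(z)-F(\bar x)\le\langle g,z-\bar x\rangle+\frac12\|g-\nabla F(\bar x)\|^2+\|z-\bar x\|^2.$$
Combining these with $\omega W\bar a\le W\bar a^2/8+2W\omega^2$, we have at all times
$$F(z)-F(\bar x)+\frac W2a^2\le Z_0+\frac W4\bar a^2. \tag{11}$$

The point $z\in B$ is within $\zeta$ of $\mathcal X_1$, so $F(z)-F(\bar x)\ge-Z_1$. At a time when $a=\bar a$, (11) therefore yields $W\bar a^2/4\le Z$. Substituting this back into (11) gives $F(z)\le\min_{\mathcal X_1}F+2Z$ at all times. The first claim follows by convexity.

For $i\ge2$, the vector $K(x_k^{(i)}-x_k^{(i-1)})$ is the increment of $r_i$ in lap $k$. At the end of the run, therefore, $x^{(i)}-x^{(i-1)}=r_i/(nK)$. By Cauchy–Schwarz, $\|x^{(i)}-x^{(1)}\|\le\sqrt m\,\bar a/n$, which proves the second claim. $\square$

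For large $\zeta$ we need the familiar $O(\varepsilon^{-2})$ bound without a multiplier assumption. We include a short level-set argument in the spirit of [19].

**Lemma 9.** *Under Assumptions 1 and 2, with exact values and gradients and unlimited rounds, $O(\varepsilon^{-2})$ LO calls per worker suffice for every $\zeta$.*

*Proof.* One call per worker gives a point $x$ in $\mathcal X=\prod_i\mathcal X_i$. Since $f$ varies by at most $4m$ on $\mathcal X$, the level $\ell=f(x)-4m$ lies in $[f^*-8m,f^*]$. Define
$$\psi_\ell(x)=\tfrac12(f(x)-\ell)_+^2+\tfrac12\|\mathcal Ax\|^2.$$
For this and every larger level, $\psi_\ell$ is convex and $(12m+m^2)$-smooth on $\mathcal X$. The squared diameter of $\mathcal X$ is at most $4m$. With $\Lambda=4m(12m+m^2)$, we also have $\psi_\ell\le2\Lambda$ on $\mathcal X$.

While $\psi:=\psi_\ell(x)>\varepsilon^2/2$, use one call per worker to find a point $v$ minimizing $\langle\nabla\psi_\ell(x),\cdot\rangle$ over $\mathcal X$. There are two cases.

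- If $\langle\nabla\psi_\ell(x),x-v\rangle\ge\psi/2$, replace $x$ by $x+\frac\psi{2\Lambda}(v-x)$. This lowers $\psi$ by at least $\psi^2/(8\Lambda)$, and so raises $1/\psi$ by at least $1/(8\Lambda)$.
- Otherwise, convexity gives $\frac12(f^*-\ell)^2=\psi_\ell(x^*)>\psi/2>\varepsilon^2/4$ at a solution $x^*$ of (1). Increase $\ell$ by $\varepsilon/2$. This keeps $\ell\le f^*$ and does not increase $\psi$.

The first case occurs at most $1+16\Lambda/\varepsilon^2$ times, and the second at most $16m/\varepsilon$ times. At termination, $f(x)\le f^*+\varepsilon$ and $\|\mathcal Ax\|\le\varepsilon$. $\square$

### B.3 Main results

**Proof of Theorem 1.** Take
$$n=2+\big\lfloor\min\{R,\ 64N\varepsilon,\ 8\varepsilon/\zeta\}\big\rfloor,$$
and draw the instance conditionally on (E1). Since $\lambda\le m$, condition (5) gives $Nn\le m/\varepsilon^2$. The dimension in Lemma 4 is therefore polynomial in $m$, $1/\varepsilon$ and $1/\zeta$.

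Suppose that (E2) holds and that $x$ is an $\varepsilon$-solution. The distance from $x$ to the consensus subspace is at most $\varepsilon/\lambda$. By (5),
$$\|x^{(i)}-x^{(j)}\|\le\frac{\sqrt2\,\varepsilon}\lambda\le\frac s{5\sqrt{2Q}}.$$
Since $\varepsilon<3/64$, Proposition 6 gives $n\le R+1$, $n\le64N\varepsilon$ and $n\le8\varepsilon/\zeta$. This contradicts the choice of $n$.

Success therefore requires (E2) to fail. Conditionally on (E1), this has probability at most $1/19$. $\square$

**Proof of Theorem 2.** We use the following guarantee for stochastic CGS from [4]. Let $F$ be convex and $1$-smooth on a compact convex set of diameter at most $2$, with initial gap at most $4$. Suppose that unbiased gradient samples of variance at most $\sigma^2$ are available. Then stochastic CGS returns a feasible point with expected gap at most $\eta$, using $O(\eta^{-1})$ LO calls.

- In general, it uses $O(\eta^{-1/2})$ mini-batches, with $O(\eta^{-1/2}+\sigma^2\eta^{-2})$ samples in total.
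- If $F$ is $\mu$-strongly convex for fixed $\mu$, the restarted version uses $O(\log\eta^{-1})$ mini-batches, with $O(\log\eta^{-1}+\sigma^2\eta^{-1})$ samples in total.

The average of one sample from each worker is such a gradient sample for $F$. Each mini-batch takes at most $2m$ rounds along a spanning tree. Step 2 needs one more mini-batch, of size $1+\lceil\sigma^2/\eta\rceil$, and a broadcast. Step 4 takes at most $m^2n$ rounds and $nK\le9m/(n\eta^2)$ calls per worker. Since $n\le\eta^{-1/2}$, all the stated costs follow.

It remains to prove accuracy. The parameters satisfy
$$8m\le\frac{8m}{n^2\eta}\le W\le\frac{9m}\eta,\qquad\omega\le\eta,\qquad2\zeta\le\eta,\qquad\mathbb E\|g\|\le3.$$
In Lemma 8, this gives $\mathbb EZ\le(7+18m)\eta\le22m\eta$.

Let $\Delta=\max_i\|x^{(i)}-x^{(1)}\|$. The same lemma gives $\mathbb E\Delta^2\le11m\eta^2$, and hence $\mathbb E\Delta\le4\sqrt m\,\eta$. Since $f^*\ge m\min_{\mathcal X_1}F$,
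$$f(x)-f^*\le2mZ+2m\Delta,\qquad\|\mathcal Ax\|\le m^{3/2}\Delta.$$
Both right-hand sides are nonnegative, and their sum has expectation at most $56m^2\eta<\varepsilon/3$. Markov's inequality completes the proof. $\square$

**Proof of Corollary 3.** The hard objectives are $1$-strongly convex, so Theorem 1 applies in both settings. An algorithm that solves the class must violate (5). With $c=\lambda^2/(400m)$, each of
$$N(2+64N\varepsilon),\qquad N(2+8\varepsilon/\zeta),\qquad N(2+R)$$
must then exceed $c/\varepsilon^2$. These three inequalities give the three terms of (2), and hence both lower bounds.

For the upper bound in (a), suppose first that $\zeta\le\eta/m$. Theorem 2 with $n=\lfloor\min\{\eta^{-1/2},\eta/(m\zeta)\}\rfloor$ gives $O(\varepsilon^{-3/2}+\zeta\varepsilon^{-3})$ calls, which is also $O(\varepsilon^{-2})$. If $\zeta>\eta/m$, then $\zeta\varepsilon^{-3}=\Omega(\varepsilon^{-2})$, and Lemma 9 applies.

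For (b), choose $C$ so that $R\ge2m^2$ and steps 1 and 2 use at most $R/2$ rounds. Apply Theorem 2 with
$$n=\Big\lfloor\min\Big\{\frac R{2m^2},\ \eta^{-1/2},\ \frac\eta{m\zeta}\Big\}\Big\rfloor\ge1.$$
The method then uses at most $R$ rounds and $O\big(1/(R\varepsilon^2)+\varepsilon^{-3/2}+\zeta\varepsilon^{-3}\big)$ LO calls per worker. $\square$
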